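# ON THE STAHEL–DONOHO ESTIMATOR WHEN THE DIMENSION GROWS WITH THE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Zuo, Cui and He proved that the Stahel–Donoho location estimator is asymptotically normal when the dimension $d$ is fixed. For the estimator based on the median and the MAD, we obtain a linear representation with a remainder of norm $o_p(n^{-1/2})$ whenever $d/n\to0$. This growth condition cannot be relaxed. The distribution and the weights must satisfy dimension-free regularity conditions, which allow heavy tails and asymmetry. The centering is deterministic, and equals the center of symmetry when there is one. For normal scale mixtures with mild conditions on the mixing law, and weights tuned by the median outlyingness, every linear functional of the estimator is asymptotically normal with the classical variance as long as $\limsup d/n<1/2$. For $d>n/2$ the estimator is undefined.

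**1. Introduction.** The estimator of Stahel (1981) and Donoho (1982) is a weighted mean in which each observation is discounted according to its largest standardized deviation over all projections. It is affine equivariant and has a high breakdown point [Tyler (1994)]. Maronna and Yohai (1995) proved its $\sqrt n$-consistency, and Gervini (2002) studied its influence function. Its asymptotic normality is the main result, Theorem 3.1, of Zuo, Cui and He (2004). That theory was extended to scatter matrices by Zuo and Cui (2005) and to trimmed means by Zuo (2006). All these limit theorems keep the dimension $d$ fixed.

Work on depth in growing dimension has concentrated on error bounds. Chen, Gao and Ren (2018) obtained the rate $\sqrt{d/n}$ for Tukey's median. Depersin and Lecué (2023) obtained it for the point of least Stahel–Donoho outlyingness, together with uniform bounds on the projected MAD, and Minsker and Shen (2024) derived anisotropic versions. Minsker and Yao (2026) allow $d$ to grow in their deviation bounds for a depth-based Hodges–Lehmann estimator, but fix it in their limit theorem. Normal approximations in growing dimension are available for likelihood and $M$-estimators [Portnoy (1988), He and Shao (2000)]. We know of none for the Stahel–Donoho estimator.

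The difficulty is the maximization over directions. Linearizing the median and the median absolute deviation (MAD) uniformly in the direction leaves a relative error $o_p(\sqrt{d/n})$ in the outlyingness, whereas $o_p(n^{-1/2})$ is needed. We show that, to the required accuracy, this error is deterministic. Under dimension-free regularity conditions, this yields a linear representation for all $d=o(n)$. The centering is the population functional for centrally symmetric distributions, and may differ from it otherwise. For a class of normal scale mixtures, with data-tuned weights, a second argument extends the asymptotic normality of linear functionals to $\limsup d/n<1/2$. We treat only the median and the MAD, while Zuo, Cui and He (2004) also allow other location and scale functionals.

Section 2 gives the general representation and examples. Section 3 deals with elliptical models and shows that the restrictions on $d$ are sharp. Section 4 lists some open questions, and the Appendix contains the proofs.

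**2. Asymptotics of depth-weighted means in growing dimension.** Let $X,X_1,\dots,X_n$ be independent with distribution $F$ on $\mathbb R^d$, where $d$ and $F$ may depend on $n$. Write $F_n$ for the empirical distribution and $F_n\phi=n^{-1}\sum_i\phi(X_i)$. With $\mu(u)$ and $\sigma(u)$ the median and the MAD of $u'X$, put

$$g(x,u)=\frac{u'x-\mu(u)}{\sigma(u)},\qquad O(x)=\sup_{\|u\|=1}g(x,u).$$

The sample version of $O$ is $O_n$. Sample medians are midpoints when $n$ is even, and $0/0=0$. A typical outlyingness is of order $\sqrt d$, so we introduce a tuning constant $\lambda>0$ and define

$$w(t)=W\Big(\frac{\lambda}{\lambda+t}\Big),\qquad L_n=\frac{\sum_iX_i\,w(O_n(X_i))}{\sum_iw(O_n(X_i))},\qquad\theta=\frac{E\{Xw(O(X))\}}{Ew(O(X))}.\tag{2.1}$$

For $\lambda=1$ this is the projection depth-weighted mean of Zuo, Cui and He (2004). In the limit theorems, an undefined estimator is replaced by the sample mean.

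**2.1. Linear representation and asymptotic normality.** Let

$$\ell(x)=1+\|x\|,\qquad b(x)=1+\|x\|/\sqrt d,$$

$$U(x,\delta)=\{u:\|u\|=1,\ g(x,u)\ge O(x)-\delta\ell(x)\}.$$

In the following conditions, $A\ge1$ does not depend on $n$, and $u$ ranges over all unit vectors.

- (B1) $|\mu(u)|\le A$, $\sigma(u)\le A$, and $u'X$ has a density $p_u$. On $[-3A,3A]$ these densities are bounded by $A$ and have a modulus of continuity free of $u$ and $n$. Both $p_u(\mu(u))$ and $p_u(\mu(u)+\sigma(u))+p_u(\mu(u)-\sigma(u))$ are at least $1/A$.
- (B2) $\|X\|=O_p(\sqrt d)$ and $E\exp\{(u'X)^2/(Ab(X))^2\}\le2$.
- (B3) $d\cdot P\{\operatorname{diam}U(X,\delta_n)>\eta\}\to0$ for every $\eta>0$ and every positive sequence $\delta_n\to0$.
- (B4) For $\alpha\in\mathbb R$ and $|\beta|\le1/2$, the Hellinger distance between the laws of $X$ and $X+(\alpha+\beta u'X)u$ is at most $A(|\alpha|+|\beta|)$.
- (B5) $W$ is a fixed nonnegative $C^1$ function on $[0,1]$ with $W(0)=0$. Also $1/A\le\lambda/\sqrt d\le A$ and $Ew(O(X))\ge1/A$.

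REMARK 2.1. By equivariance, the conditions need only hold in some affine coordinates, which may be unknown. Norms then refer to those coordinates. Condition (B2) requires no moments of $X$. Condition (B3) is a quantitative form of the uniqueness of the maximizing direction. Condition (B4) holds if $F$ has a positive $C^1$ density $f$ such that

$$E\big[\{1+(u'X)^2\}\{u'\nabla\log f(X)\}^2\big]\ \text{is bounded in $u$ and $n$},\tag{2.2}$$

as one sees by differentiating $\sqrt f$ along translations and dilations in the direction $u$.

Let $u(x)$ be a measurable maximizer of $g(x,\cdot)$ on the unit sphere. Writing $p_0=p_u(\mu(u))$ and $p_\pm=p_u(\mu(u)\pm\sigma(u))$, the influence functions of the median, the MAD and the outlyingness are

$$f_1(y,u)=\frac{1/2-I\{u'y\le\mu(u)\}}{p_0},$$

$$f_2(y,u)=\frac{1/2-I\{|u'y-\mu(u)|\le\sigma(u)\}-(p_+-p_-)f_1(y,u)}{p_++p_-},$$

$$h(x,y)=-\frac{f_1(y,u(x))+O(x)f_2(y,u(x))}{\sigma(u(x))}.$$

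The function in (3.6) of Zuo, Cui and He (2004) becomes

$$K(x)=\frac{(x-\theta)w(O(x))+\int(y-\theta)w'(O(y))h(y,x)F(dy)}{Ew(O(X))}.\tag{2.3}$$

Put $\Gamma=\operatorname{Cov}K(X)$.

Let $\bar O_n(x)$ be the lower median of the distribution of the outlyingness of $x$ in the sample $x,X_2,\dots,X_n$. This is a nonrandom function. Define $\theta_n$ like $\theta$, with $\bar O_n$ in place of $O$. Define $K_n$ by (2.3), with $\theta_n$ in place of $\theta$ and $\bar O_n$ in place of $O$ in the arguments of $w$ and $w'$. Both $K$ and $K_n$ have mean zero.

THEOREM 2.1. *Suppose that $d/n\to0$ and that (B1)–(B5) hold. Condition (B4) may be omitted if $d$ is bounded.*

1. *We have*
$$\Big\|L_n-\theta_n-\frac1n\sum_{i=1}^nK_n(X_i)\Big\|=o_p(n^{-1/2}).\tag{2.4}$$
2. *We have $\sup_{\|v\|=1}E\{v'(K_n-K)(X)\}^2\to0$. For any unit vectors $v_n$ with $\liminf v_n'\Gamma v_n>0$,*
$$\frac{\sqrt n\,v_n'(L_n-\theta_n)}{(v_n'\Gamma v_n)^{1/2}}\xrightarrow{d}N(0,1).$$
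3. *If $F$ is centrally symmetric, then $\theta_n=\theta$ is its center. In general, $\|\theta_n-\theta\|=o(\sqrt{d/n})$.*

The remainder in (2.4) has the same order as in fixed dimension, although the leading term is typically of order $\sqrt{d/n}$. The theorem rests on the following expansion.

THEOREM 2.2. *If $d/n\to0$ and (B1)–(B4) hold, with (B4) again unnecessary for bounded $d$, then*

$$\sum_{i=1}^n\Big\{\frac{O_n(X_i)-\bar O_n(X_i)-F_nh(X_i,\cdot)}{\ell(X_i)}\Big\}^2=o_p(1).$$

To prove it, we describe a large outlyingness by three counts, those of two half-spaces and a slab. After the counts in the population direction are subtracted, the optimized proportions have variance $o(1/n)$. This alone does not suffice, since the optimal projection could have a gap at its median, and a small change in a count would then move the median too far. An exchangeability argument supplies enough observations near the median. Small affine changes of the sample then distribute this surplus among the three counts.

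**2.2. Some models that satisfy the conditions.**

EXAMPLE 2.1. Let $d$ and $F$ be fixed and satisfy (B1). Then (B2) is automatic, and (B3) says that $u(x)$ is unique for $F$-almost every $x$. This holds for every absolutely continuous $F$. Indeed, the convex function $O$ is differentiable almost everywhere, and $u/\sigma(u)$ is a subgradient for each maximizer $u$. Conditions (B1)–(B3) also hold at the elliptical models of Lemma 3.2 of Zuo, Cui and He (2004). Since $\theta_n-\theta=o(n^{-1/2})$ here, Theorem 2.1 recovers their limit law for the Stahel–Donoho estimator.

EXAMPLE 2.2. Let $X$ be a nonsingular affine image of $\rho Y$. Here $\rho>0$ is independent of $Y$ and has a fixed law with $E\rho^{-2}<\infty$. The coordinates of $Y$ are independent copies of a fixed sub-Gaussian variable with mean 0, variance 1 and a positive $C^1$ density $\varphi$ satisfying $\int(\varphi'/\varphi)^4\varphi<\infty$. Such distributions may be skewed and need not have a mean. The Appendix verifies (B1)–(B4) for every sequence of dimensions. The last requirement in (B5) holds, for example, if $W>0$ on $(0,1]$.

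**3. The Stahel–Donoho estimator at elliptical models.** We now take

$$X=\theta+\rho\Sigma^{1/2}Z,\qquad Z\sim N(0,I_d),\tag{3.1}$$

with $\Sigma$ positive definite and $\rho$ as in Example 2.2. This includes the normal distribution and all multivariate $t$ distributions.

Assume (B5), and let $\theta=0$ and $\Sigma=I$ for the moment. Then $O(x)=\|x\|/m_0$, where $m_0$ is the MAD of a coordinate of $X$. The term involving $f_2$ in (2.3) vanishes by symmetry, so

$$K(x)=\frac{x\,w(\|x\|/m_0)+c_d\,x/\|x\|}{Ew(O(X))}\tag{3.2}$$

with bounded scalars $c_d$. Thus $\Gamma=s^2\Sigma$ in general. The scalar $s$ is bounded away from 0. For $d\to\infty$ this follows from (3.2), because $\|X\|/\sqrt d$ converges in law to $\rho>0$. For fixed $d$, $s$ is continuous in $\lambda$, and $s=0$ would force $c_d=0$ (let $x\to0$) and then $w\equiv0$. By rotation equivariance we also have $\operatorname{Cov}K_n(X)=s_n^2\Sigma$.

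**3.1. Asymptotic normality.** Theorem 2.1 gives a normal approximation for the whole vector.

COROLLARY 3.1. *Under (3.1) and (B5), if $d/n\to0$, then $s_n/s\to1$ and*

$$\sup_{B\ \mathrm{convex}}\big|P\{\sqrt n(L_n-\theta)\in B\}-P\{s_n\Sigma^{1/2}Z\in B\}\big|\to0.$$

When $d$ is proportional to $n$, the projections of a sample are no longer uniformly close to their population laws [Bickel, Kur and Nadler (2018)]. We shall see that most of the ratios $O_n(X_i)/O(X_i)$ are nevertheless close to a common factor. This factor cancels if the weights are tuned by a sample median, much as Zuo, Cui and He (2004) recommend in practice. Let $\hat L_n$ be the estimator (2.1) with $\lambda$ replaced by

$$\hat\lambda=\operatorname{Med}\{O_n(X_1),\dots,O_n(X_n)\}.$$

THEOREM 3.1. *Assume (3.1), where $\rho$ has a unique median $\rho_0$. Let $W\ge0$ be a fixed $C^1$ function on $[0,1]$ with $W(0)=0$ and $W>0$ on $[1/2,1]$. Compute $K$ and $s$ with $\lambda$ equal to the median of $O(X)$. If $\limsup d/n<1/2$, then*

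$$\|\Sigma^{-1/2}(\hat L_n-\theta-F_nK)\|=o_p(\sqrt{d/n}),\tag{3.3}$$

*and, for all nonzero vectors $v_n$,*

$$\frac{\sqrt n\,v_n'(\hat L_n-\theta)}{s\,(v_n'\Sigma v_n)^{1/2}}\xrightarrow{d}N(0,1).$$

If $d\to\infty$, (3.2) and bounded convergence give

$$s^2\to\frac{E\{\rho^2W^2(\rho_0/(\rho_0+\rho))\}}{\{EW(\rho_0/(\rho_0+\rho))\}^2}.$$

At the normal model this limit is 1. Linear functionals of $\hat L_n$ are then fully efficient whenever $d\to\infty$ and $\limsup d/n<1/2$.

**3.2. Limits on the dimension.**

PROPOSITION 3.1.

1. *If $F$ is absolutely continuous, $n\ge3$ and $d>n/2$, then almost surely $O_n(X_i)=\infty$ for all $i$. The ratios defining $L_n$ and $\hat L_n$ are therefore undefined.*
2. *If $d/n\to\gamma\in(0,1/2)$, there are a model (3.1) and weights satisfying (B1)–(B5) for which both (2.4) and the normal approximation of Corollary 3.1 fail.*

**4. Concluding remarks.** Under (B1)–(B5), the linear theory of the Stahel–Donoho estimator extends to $d=o(n)$, and in general no further. In the setting of Theorem 3.1, linear functionals remain asymptotically normal over almost the whole range in which the estimator exists. For asymmetric $F$, part 3 of Theorem 2.1 allows centering at $\theta$ along all but $o(d)$ vectors of any orthonormal basis. We have not determined when this is possible in every direction. Rates of convergence and the boundary case $d/n\to1/2$ are also left open.

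## APPENDIX

Throughout, $n$ is large, $\varepsilon=\sqrt{d/n}$, and $c,C$ are positive constants free of $n$ and $x$. The Efron–Stein, bounded differences and Gaussian Poincaré inequalities are used as in Boucheron, Lugosi and Massart (2013). We need four further facts.

(i) Over a class of sets of VC dimension at most $Cd$, $E\sup|F_n-F|^4\le C\varepsilon^4$. This follows from Theorem 8.3.23 of Vershynin (2018) and bounded differences.

(ii) For $\varepsilon\le\delta\le1$, over pairs of half-spaces with $F(H\triangle H')\le\delta^2$,
$$E\sup|(F_n-F)(H)-(F_n-F)(H')|\le C\varepsilon\delta\log(e/\delta).$$
See Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014).

(iii) Under (B2) with $d\le n$, the matrix $n^{-1}\sum_iX_iX_i'/b(X_i)^2$ has operator norm $O_p(1)$ [Vershynin (2012), Remark 5.40]. Hence, simultaneously for all real $r_1,\dots,r_n$,

$$\Big\|\frac1n\sum_iX_ir_i\Big\|\le O_p(1)\Big\{\frac1n\sum_ib(X_i)^2r_i^2\Big\}^{1/2}.\tag{A.1}$$

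(iv) If the functions $\phi_n$ are centered and uniformly bounded, every median of $\sqrt nF_n\phi_n+o_p(1)$ tends to 0. Indeed, all subsequential limit laws are centered normal, possibly degenerate.

**Preparation for Theorem 2.2.** Assume (B1)–(B3) and $d/n\to0$. Fix $x$ and write $\ell=\ell(x)$. A star marks quantities computed from $x,X_2,\dots,X_n$. The empirical distribution of that sample differs from $F_n$ by at most $1/n$ on every set.

Let $\Delta_n$ be the supremum of $|F_n-F|$ over half-spaces, and let $G=\{\Delta_n\le\sqrt\varepsilon\}$. Then $P(G)\to1$. By (B1), $\sigma(u)\ge1/(4A)$. On $G$, uniformly in unit $u$, (B1) also gives $|\mu^*(u)-\mu(u)|+|\sigma^*(u)-\sigma(u)|\le C(\Delta_n+1/n)$. Consequently,

$$\sup_{\|u\|=1}|g^*(x,u)-g(x,u)|\le C\ell(\Delta_n+1/n)\ \text{ on }G,\qquad|\bar O_n(x)-O(x)|\le C\varepsilon\ell.\tag{A.2}$$

The first bound also holds for the original sample, simultaneously for all $x$.

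By (B3), there are sets $S_n$ with $dF(S_n^c)\to0$ on which $\operatorname{diam}U(x,\varepsilon^{1/3})\to0$ uniformly. On $G$, every maximizer $u^*$ of $g^*(x,\cdot)$ belongs to $U(x,\varepsilon^{1/3})$.

Put $u_0=u(x)$ and $\vartheta_0=(u_0,\mu_0,\sigma_0)=(u_0,\mu(u_0),\sigma(u_0))$. For $\vartheta=(u,m,r)\in\mathbb R^{d+2}$ and $\tau\ge0$, define

$$H_1(\vartheta)=\{y:u'y\le m+\tau\},\quad H_2(\vartheta)=\{y:u'y\ge m-\tau\},\quad H_3(\vartheta)=\{y:|u'y-m|\le r\}.$$

Let $H_1^0,H_3^0$ correspond to $\vartheta_0$ and $\tau=0$, and let $H_2^0$ be the complement of $H_1^0$. By (B2), the unit projections of $X$ are uniformly tight. With the density bound in (B1), this gives

$$F(H_k(\vartheta)\triangle H_k^0)\to0\quad\text{as }\|\vartheta-\vartheta_0\|+\tau\to0,\tag{A.3}$$

uniformly in $u_0$ and $n$. In the same way, nearby directions have uniformly close distribution functions on $[-5A/2,5A/2]$. By (B1), $\mu(u)$, $\sigma(u)$, $p_0$ and $p_\pm$ are therefore continuous in $u$, uniformly in $u$ and $n$.

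With $p_0,p_\pm$ evaluated at $u_0$, define for $a\in\mathbb R^2$

$$Ja=\big(p_0a_1,\ -p_0a_1,\ (p_+-p_-)a_1+(p_++p_-)a_2\big),\qquad\Lambda(a)=-\frac{a_1+O(x)a_2}{\sigma_0}.$$

The map $J$ is an isomorphism onto $\{z\in\mathbb R^3:z_1+z_2=0\}$, and both it and its inverse have norm at most $C$. Let $\hat a=(F_nf_1(\cdot,u_0),F_nf_2(\cdot,u_0))$. Then

$$F_n(H_k^0)=\tfrac12-(J\hat a)_k,\qquad F_nh(x,\cdot)=\Lambda(\hat a),\qquad\|\hat a\|\le C\Delta_n.\tag{A.4}$$

LEMMA A.1. *Uniformly in $x\in S_n$,*
$$E[\{O^*(x)-O(x)-\Lambda(\hat a)\}^2;G]=o(\varepsilon^2\ell^2),\qquad\bar O_n(x)-O(x)=o(\varepsilon\ell).$$

PROOF. The half-space $\{u'y\le\mu^*(u)\}$ and the slab $\{|u'y-\mu^*(u)|\le\sigma^*(u)\}$ each contain at least half of the starred sample. Their interiors contain at most half. By (ii), (A.3) and (A.4), their $F$-probabilities are therefore $1/2+(J\hat a)_k+o_p(\varepsilon)$, for $k=1$ and $k=3$ respectively, uniformly in $u\in U(x,\varepsilon^{1/3})$. Linearizing these probabilities by (B1) yields

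$$(\mu^*(u)-\mu(u),\ \sigma^*(u)-\sigma(u))=\hat a+o_p(\varepsilon).$$

Thus $g^*(x,u)=g(x,u)+\Lambda(\hat a)+o_p(\varepsilon\ell)$ uniformly on that set. Maximizing gives $O^*(x)=O(x)+\Lambda(\hat a)+o_p(\varepsilon\ell)$. The first claim follows because (A.2), (A.4) and (i) provide uniform integrability. The second follows from (iv). □

The next lemma is in the spirit of the sampling arguments of Clarkson and Shor (1989) and Gärtner and Welzl (2001).

LEMMA A.2. *Consider an enumerated countable family of triples of sets $(B_1,B_2,B_3)$, each satisfying $Q(B_1\cap B_2\cap B_3)\ge p$. Let $Q_n$ be the empirical distribution of $n$ independent observations from $Q$. With probability at least $1-2^{1-np/4}$, the first triple maximizing $\min_kQ_n(B_k)$ satisfies $Q_n(B_1\cap B_2\cap B_3)\ge p/4$.*

PROOF. Let $N$ count the observations in the intersection of that triple, and put $m=\lfloor np/4\rfloor$. We may assume $m\ge1$. Draw $m$ further observations. With probability at least $p^mP(N\le m)$, we have $N\le m$ and all the new observations fall in the intersection.

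On this event the minimum count of the chosen triple rises by $m$, and that of any other triple rises by at most $m$. It is therefore still the first maximizer. Its intersection contains at most $2m$ observations, including the last $m$. The first maximizer is a symmetric function of the enlarged sample, so exchangeability gives

$$p^mP(N\le m)\le\binom{2m}{m}\Big/\binom{n+m}{m}\le(2m/n)^m.$$

Hence $P(N\le m)\le2^{-m}$. □

LEMMA A.3. *If (B4) also holds, then uniformly in $x\in S_n$,*

$$E[\{O^*(x)-\bar O_n(x)-\Lambda(\hat a)\}^2;G]=o(\ell^2/n).\tag{A.5}$$

PROOF. Put $R=O^*(x)-\Lambda(\hat a)$. Fix $t_0>0$ and $M\ge1$. Let $\tau=t/\sqrt n$, where $t\ge t_0$ and $\tau\le\varepsilon^{1/3}$. We shall prove that for every real $\omega$,

$$\min\{P(R\ge\omega,\,G),\ P(R<\omega-C_1\tau\ell)\}\le\pi,\tag{A.6}$$

where

$$\pi=Ce^{-cM^2t^2}+CM^2\big\{\min(o(1)t^{-2},e^{-ct^2})+e^{-ct\sqrt n}\big\}.$$

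The constants do not depend on $t_0$ or $M$, and all $o$-terms are uniform in $t$, $\omega$ and $x$.

*Step 1: Affine changes of the sample.* Choose $\eta=\eta_n\to0$, with $\eta\ge\varepsilon^{1/4}$, such that on $G$ the triple $\vartheta^*=(u^*,\mu^*(u^*),\sigma^*(u^*))$ lies within $\eta/2$ of $\vartheta_0$. Put $V(\vartheta)=(u'x-m)/r$, so that $V(\vartheta^*)=O^*(x)$. Let $\Theta$ be the set of rational triples with

$$\|\vartheta-\vartheta_0\|<\eta,\qquad V(\vartheta)>\omega-\tau\ell.$$

Put $q=\tau/(16A)$, $z^1=(-q,q,q)$ and $z^2=(q,-q,q)$. Choose $C_0$ with $\|J^{-1}z^j\|\le C_0\tau$ for $j=1,2$. For $\|a\|\le(M+C_0)\tau$, which implies $\|a\|=o(\eta)$, define

$$T_ay=y-\{a_1+a_2g(y,u_0)\}u_0.$$

Let $F_a$ be the law of $T_aX$, and $F_{n,a}$ the empirical distribution of the $T_aX_i$.

Define $\vartheta^a=(u^a,m^a,r)$ by the identity $u'T_ay-m=(u^a)'y-m^a$. The map $\vartheta\mapsto\vartheta^a$ is linear and within $C\|a\|$ of the identity, and $T_a^{-1}H_k(\vartheta)=H_k(\vartheta^a)$. For $\|\vartheta-\vartheta_0\|<\eta$,

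$$V(\vartheta^a)=V(\vartheta)-\frac{u'u_0}{r}\{a_1+a_2O(x)\}=V(\vartheta)+\Lambda(a)+o(\tau\ell).\tag{A.7}$$

For such $\vartheta$, the intersection of the three sets $H_k(\vartheta)$ is $\{|u'y-m|\le\tau\}$. By (B1) and the continuity noted above, its $F_a$-probability is at least $\tau/A=16q$.

*Step 2: An event of high probability.* Suppose that $\Theta$ is nonempty. For $j=1,2$, let

$$\Phi_{a,j}=\max_{\vartheta\in\Theta}\ \min_{k\le3}\big[F_{n,a}(H_k(\vartheta))-F_{n,a}(H_k^0)-2qI\{k=j\}\big].$$

Put $D_\vartheta=\bigcup_k(H_k(\vartheta)\triangle H_k^0)$. If $\vartheta$ attains the maximum, replacing $X_i$ by an independent copy $\tilde X_i$ lowers $\Phi_{a,j}$ by at most

$$n^{-1}\big[I\{T_aX_i\in D_\vartheta\}+I\{T_a\tilde X_i\in D_\vartheta\}\big].$$

The Efron–Stein inequality, (i) and (A.3) give

$$\operatorname{Var}\Phi_{a,j}\le\frac2n\Big\{E\sup_\vartheta F_{n,a}(D_\vartheta)+\sup_\vartheta F_a(D_\vartheta)\Big\}\le\frac{\delta_n^2}{n},\qquad\delta_n\to0.$$

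We compare the means by an argument of Cramér–Rao type. The map $T_a^{-1}T_{\tilde a}$ has the form in (B4), with $|\alpha|+|\beta|\le C\|a-\tilde a\|$. If $\|a-\tilde a\|\le c/\sqrt n$, the laws of the two transformed samples are thus within $1/2$ in total variation. Now $\Phi_{a,j}$ and $\Phi_{\tilde a,j}$ are the same function of these samples. By Chebyshev's inequality, the intervals of radius $3\delta_n/\sqrt n$ about their means must intersect. Subdividing the segment from 0 to $a$, we obtain

$$|E\Phi_{a,j}-E\Phi_{0,j}|\le C\delta_n(\|a\|+n^{-1/2})=o(\tau).$$

Also, by (B1), $F_{n,a}(H_k^0)-F_n(H_k^0)$ has mean $(Ja)_k+o(\tau)$ and variance $o(1/n)$. This variable and $\Phi_{a,j}$ change by at most $2/n$ when one observation changes.

Let $\kappa>0$ be a small constant depending only on $A$, to be fixed by the requirements of Steps 3 and 4. The constants $C$ in those steps do not depend on $\kappa$. Take a $\kappa\tau$-net $\mathcal N$ of the disc $\|a\|\le(M+C_0)\tau$ with at most $CM^2/\kappa^2$ points. Let $\Omega$ be the event on which $\|\hat a\|\le M\tau$ and the following hold for all $a\in\mathcal N$ and all $j,k$:

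- (a) $|\Phi_{a,j}-E\Phi_{0,j}|\le\kappa\tau$;
- (b) $|F_{n,a}(H_k^0)-1/2-(J(a-\hat a))_k|\le\kappa\tau$;
- (c) some maximizer over $\Theta$ of $\min_kF_{n,a}(H_k(\vartheta))$ has $F_{n,a}(H_1\cap H_2\cap H_3)\ge4q$.

By (A.4), Chebyshev's inequality, bounded differences and Lemma A.2, $P(\Omega^c)\le\pi$. If $\Theta$ is empty, take $\Omega=\{\|\hat a\|\le M\tau\}$.

*Step 3: From one sample to an expectation.* Suppose that some sample in $\Omega\cap G$ has $R\ge\omega$. Choose $a\in\mathcal N$ within $\kappa\tau$ of $\hat a$, and solve $\vartheta^a=\vartheta^*$. Then $\|\vartheta-\vartheta_0\|<\eta$, and (A.7) gives

$$V(\vartheta)\ge R-C\kappa\tau\ell-o(\tau\ell)>\omega-\tau\ell.$$

Even with $\tau$ replaced by 0, each $H_k(\vartheta)$ has $F_{n,a}$-mass at least $1/2-1/n$. Increase $r$ slightly and pass to a nearby rational triple. Since $\tau>0$, these lower bounds are preserved. Thus $\Theta$ is nonempty, and the maximizer in (c) also has all three masses at least $1/2-1/n$.

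For that maximizer, $H_1\cup H_2=\mathbb R^d$ gives $F_{n,a}(H_1)+F_{n,a}(H_2)\ge1+4q$. So $F_{n,a}(H_j)\ge1/2+2q$ for some $j\in\{1,2\}$. By (b), $\Phi_{a,j}\ge-C\kappa\tau$, and then by (a),

$$E\Phi_{0,j}\ge-C\kappa\tau.\tag{A.8}$$

This inequality is nonrandom.

*Step 4: From the expectation to every sample in $\Omega$.* Assume (A.8) and take any sample in $\Omega$. Choose $a\in\mathcal N$ within $\kappa\tau$ of $\hat a+J^{-1}z^j$. By (a) and (b), some $\vartheta\in\Theta$ satisfies, for all $k$,

$$F_{n,a}(H_k(\vartheta))\ge\tfrac12+z^j_k+2qI\{k=j\}-C\kappa\tau=\tfrac12+q-C\kappa\tau>\tfrac12+\tfrac1n,$$

provided $\kappa$ is small. Each $H_k(\vartheta^a)$ therefore contains more than half of the starred sample. It follows that $|\mu^*(u^a)-m^a|\le\tau$ and $\sigma^*(u^a)\le r+\tau$. Using $O^*(x)\ge0$ and (A.7), we get

$$O^*(x)\ge\frac{(u^a)'x-m^a-\tau}{r+\tau}\ge V(\vartheta^a)-C\tau\ell\ge\omega+\Lambda(\hat a)-C_1\tau\ell.$$

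Hence either $\{R\ge\omega\}\cap G$ or $\{R<\omega-C_1\tau\ell\}$ is contained in $\Omega^c$. This proves (A.6).

*Step 5: Integration.* Let $\omega_0$ be a median of $R$. If $\pi<1/3$, apply (A.6) at $\omega_0$ and at $\omega_0+2C_1\tau\ell$, recalling that $P(G)\to1$. This gives

$$P\{|R-\omega_0|\ge2C_1t\ell/\sqrt n,\ G\}\le3\pi,$$

a bound that is trivial if $\pi\ge1/3$. The left side is zero when $\tau>\varepsilon^{1/3}$, by (A.2) and (A.4). For each fixed $t$ it tends to 0, since $M$ is arbitrary. Taking $t_0=M=1$ bounds it by $Ce^{-ct}$ for all $t\ge1$. By dominated convergence, $E[(R-\omega_0)^2;G]=o(\ell^2/n)$. Finally, (iv) shows that $\bar O_n(x)=\omega_0+o(\ell/\sqrt n)$. □

PROOF OF THEOREM 2.2. For bounded $d$, (A.5) follows from Lemma A.1 without (B4). For $x\notin S_n$, the expectation in (A.5) is at most $C\ell^2d/n$, by (A.2), (A.4) and (i). Since $dF(S_n^c)\to0$, this expectation divided by $\ell^2$ has $F$-integral $o(1/n)$.

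Condition on $X_1=x$ and apply these bounds to $\tilde X_1,X_2,\dots,X_n$, where $\tilde X_1$ is an independent copy. The starred sample is then the actual sample. The replacement changes $\Delta_n$ by at most $1/n$ and $F_nh(x,\cdot)$ by $O(\ell/n)$. So each summand in the theorem has expectation $o(1/n)$ on $\{\Delta_n\le\sqrt\varepsilon/2\}$. The summands are exchangeable and this event has probability tending to 1, so Markov's inequality completes the proof. □

PROOF OF THEOREM 2.1. By (B1) and (B5), $\lambda+O(x)$ is of exact order $\sqrt d\,b(x)$, and $\sqrt d\,b(x)\ge\ell(x)$. Hence, uniformly over $x$ and $t\ge0$ with $|t-O(x)|\le C\sqrt\varepsilon\,\ell(x)$,

$$w(t)\le\frac C{b(x)},\qquad|w'(t)|\le\frac C{b(x)\ell(x)},\qquad|w'(t)-w'(O(x))|\le\frac{o(1)}{b(x)\ell(x)}.\tag{A.9}$$

Write $\bar w=w(\bar O_n)$ and $\bar w'=w'(\bar O_n)$. By (A.2), (A.9) and (B2), $\|\theta\|$ and $\|\theta_n\|$ are bounded, and $E\bar w(X)=Ew(O(X))+o(1)$. Also $|h(x,y)|\le C\ell(x)$, so for unit $v$,

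$$|v'K(x)|+|v'K_n(x)|\le C\{1+|v'x|/b(x)\}\le C\sqrt d.\tag{A.10}$$

Put

$$r_i=w(O_n(X_i))-\bar w(X_i)-\bar w'(X_i)F_nh(X_i,\cdot).$$

We have $E\{F_nh(X_i,\cdot)/\ell(X_i)\}^2\le C/n$. The mean value theorem, (A.9) and Theorem 2.2 therefore give $\sum_ib(X_i)^2r_i^2=o_p(1)$. By (A.1),

$$\Big\|\frac1n\sum_i(X_i-\theta_n)r_i\Big\|=o_p(n^{-1/2}).$$

Next let $k(x,y)=(x-\theta_n)\bar w'(x)h(x,y)$ and $\bar k(y)=Ek(X,y)$. The kernel $k(x,y)-\bar k(y)$ has norm at most $C\sqrt d$ and mean zero in each argument. Its average over all $n^2$ pairs of observations thus has $L_2$-norm at most $C\sqrt d/n=o(n^{-1/2})$. It follows that

$$\frac1n\sum_i(X_i-\theta_n)w(O_n(X_i))=E\bar w(X)\,F_nK_n+o_p(n^{-1/2})$$

in norm. The same decomposition gives $n^{-1}\sum_iw(O_n(X_i))=E\bar w(X)+O_p(n^{-1/2})$. Since $\|F_nK_n\|=O_p(\varepsilon)=o_p(1)$, division proves part 1.

If $F$ is centrally symmetric, affine invariance makes $O$ and $\bar O_n$ symmetric about its center. Hence $\theta_n=\theta$ is that center. In general,

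$$E\bar w(X)\,(\theta_n-\theta)=E[(X-\theta)\{\bar w(X)-w(O(X))\}].$$

By (A.9), (B2) and the Cauchy–Schwarz inequality, the right side has norm at most $C[E\{(\bar O_n(X)-O(X))^2/\ell(X)^2\}]^{1/2}$. This is $o(\varepsilon)$ by Lemma A.1 and (A.2), which proves part 3.

Finally, (A.2), (A.9) and part 3 give $|v'(K_n-K)(x)|\le o(1)\{1+|v'x|/b(x)\}$ uniformly in $x$ and unit $v$. Part 2 follows from (B2), part 1, (A.10) and Lyapunov's theorem. □

VERIFICATION OF EXAMPLE 2.2. Take $X=\rho Y$. We have $P(\|Y\|<\sqrt d/2)\le e^{-cd}$ and

$$|u'X|/b(X)\le2|u'Y|+\sqrt d\,I\{\|Y\|<\sqrt d/2\}.$$

This gives (B2). The unit projections of $Y$ and of its score vector have bounded fourth moments, so $Y$ satisfies (2.2). Conditioning on $\rho$ replaces $\alpha$ by $\alpha/\rho$ in (B4). Convexity of the squared Hellinger distance and $E\rho^{-2}<\infty$ then give (B4) for $X$.

The translation case of (B4) shows that $\sqrt{p_u}$ has a derivative with uniformly bounded $L_2$-norm. Hence the $p_u$ are uniformly bounded and equicontinuous.

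Given any sequence of unit vectors, order their coordinates by decreasing absolute value, padding with zeros. Pass to a subsequence along which the $j$th coordinate converges to some $c_j$ for every $j$. Put $c_0=(1-\sum_{j\ge1}c_j^2)^{1/2}$ and $\xi=\sum_{j\ge1}c_jY_j$. Lindeberg's theorem gives

$$u'X\xrightarrow{d}\rho(c_0Z_0+\xi),\tag{A.11}$$

with $Z_0$ an independent standard normal variable. Every such limit has a positive continuous density. By equicontinuity, the $p_u$ are therefore uniformly bounded below on compact sets. Their medians and MADs are bounded by tightness, and (B1) follows.

For (B3), by Example 2.1 and passage to subsequences, we may suppose that $d\to\infty$. For fixed $M,\delta>0$, both $P(\|X\|\le M)$ and $P(\max_j|Y_j|>\delta\|Y\|)$ are $o(1/d)$. The first bound uses $E\rho^{-2}<\infty$. It thus suffices to consider points with $\|x\|\to\infty$ and $\max_j|e_j|\to0$, where $e=x/\|x\|$, and to show that $u'e\to1$ for $u\in U(x,\delta_n)$.

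Let $m_0$ be the MAD of $\rho Z_0$. Then $\sigma(e)\to m_0$, and comparing $g(x,u)$ with $g(x,e)$ gives

$$u'e/\sigma(u)\ge1/m_0-o(1).\tag{A.12}$$

Along a subsequence satisfying (A.11), we have $\limsup u'e\le c_0$, because any fixed number of coordinates contributes $o(1)$. So $c_0>0$, and the limit law has MAD at most $c_0m_0$. If $m$ is its median, then

$$P\{|\rho c_0Z_0+\rho\xi-m|\le c_0m_0\}\ge\tfrac12=P\{|\rho Z_0|\le m_0\}.$$

Among intervals of a given length, only the centered one maximizes the standard normal probability. Conditioning on $(\rho,\xi)$ therefore gives $\xi=m/\rho$ almost surely. Since $E\xi=0$, we get $\xi=0$ and $c_0=1$. Thus $\sigma(u)\to m_0$, and (A.12) gives $u'e\to1$. □

In the remaining proofs concerning (3.1), we take $\theta=0$ and $\Sigma=I$, and write $X_i=\rho_iZ_i$.

PROOF OF COROLLARY 3.1. Part 2 of Theorem 2.1 gives $s_n/s\to1$. Both $L_n$ and $Z$ are spherically distributed, and a convex set meets each ray in an interval. It therefore suffices to compare the distribution functions of the norms. For fixed $d$, use (2.4) and the central limit theorem.

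Suppose $d\to\infty$. Put $\psi(x,y)=K_n(x)'K_n(y)$ and $\psi_2(x,y)=E\{\psi(X,x)\psi(X,y)\}$. For independent arguments, $E\psi^2=ds_n^4$ and $E\psi_2^2=ds_n^8$, while (A.10) gives $E\psi^4\le Cd^2$. Thus

$$(E\psi_2^2+n^{-1}E\psi^4)/(E\psi^2)^2\to0.$$

Under this condition, Theorem 1 of Hall (1984) states that the degenerate sum $\sum_{i<j}\psi(X_i,X_j)$ is asymptotically normal with variance $n^2E\psi^2/2$. Moreover,

$$F_n\|K_n\|^2=ds_n^2+O_p(d/\sqrt n)=ds_n^2+o_p(\sqrt d).$$

Hence $\|\sqrt nF_nK_n\|/s_n-\sqrt d$ converges in law to $N(0,1/2)$, as does $\|Z\|-\sqrt d$. By (2.4), we may replace $F_nK_n$ by $L_n$. □

LEMMA A.4. *Assume (3.1) and $d/n\to\gamma\in(0,1/2)$. Put $\delta=(1/2-\gamma)/4$, and choose $M\ge1$ with $P(1/M\le\rho\le M)>1-\delta$. There is $c_*=c_*(\gamma,M)>0$ such that the following holds with probability tending to 1. For every unit $u$, more than $n/2$ of the numbers $u'X_3,\dots,u'X_n$ lie in $[-4M,4M]$. Moreover, every list obtained by adding two real numbers to them satisfies*

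$$|\mathrm{Med}|\le4M,\qquad c_*\le\mathrm{MAD}\le8M.$$

PROOF. With probability tending to 1, the set $\mathcal I=\{i\ge3:1/M\le\rho_i\le M\}$ has at least $(1-\delta)n$ elements, and $\sum_{i\ge3}(u'Z_i)^2\le4n$ for all unit $u$. At most $n/4$ of these $|u'Z_i|$ then exceed 4. Since $\delta<1/8$, this proves everything except the lower bound.

Suppose that some list has median $m$ and MAD less than $c_*$. Then $|u'Z_i-m/\rho_i|\le Mc_*$ for at least $(1/2-\delta)n$ indices in $\mathcal I$. Replace $u$ and $m$ by the nearest points $u^\circ$ and $m^\circ$ of fixed $c_*$-nets of the sphere and of $[-4M,4M]$. At most $\delta n$ indices have $|(u-u^\circ)'Z_i|>2c_*/\sqrt\delta$. So at least $(\gamma+2\delta)n$ indices satisfy

$$|(u^\circ)'Z_i-m^\circ/\rho_i|\le M_1c_*,\qquad M_1=2M+2/\sqrt\delta.$$

By a union bound, the probability of this is at most

$$(3/c_*)^d(9M/c_*)\,2^n(M_1c_*)^{(\gamma+2\delta)n},$$

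which tends to 0 when $c_*$ is small. □

PROOF OF THEOREM 3.1. The population median $\lambda$ satisfies (B5). The vector $\hat L_n-F_nK$ is spherically distributed by equivariance, a device also used by Minsker and Shen (2024). Its projection on a given unit vector is thus its norm times $O_p(d^{-1/2})$. Hence the normal limit follows from (3.3), (3.2), (B2) and Lyapunov's theorem.

To prove (3.3), pass to a subsequence along which $d/n\to\gamma$, and $d$ is either constant or tends to infinity.

*The case $\gamma=0$.* By (A.2), $\sup_x|O_n(x)-O(x)|/\ell(x)=O_p(\varepsilon)$. Together with uniqueness of the limiting median of $\|X\|/\sqrt d$, this gives $\hat\lambda/\lambda\to1$ in probability. Write $w_\lambda$ to show the tuning constant. As in (A.9),

$$(w_{\hat\lambda}-w_\lambda)(O_n(x))-(w_{\hat\lambda}-w_\lambda)(O(x))=o_p(\varepsilon)/b(x)$$

uniformly in $x$. By (A.1), this difference contributes $o_p(\varepsilon)$ to the averaged numerator of $\hat L_n$.

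For $|t|\le1$, the function $x\,\partial_tw_{\lambda e^t}(O(x))$ is odd in $x$ and has norm at most $C\sqrt d$. Its sample mean therefore has expected norm at most $C\varepsilon$. Integrating in $t$ gives, for $0<\delta\le1$,

$$E\sup_{|t|\le\delta}\Big\|\frac1n\sum_iX_i(w_{\lambda e^t}-w_\lambda)(O(X_i))\Big\|\le C\delta\varepsilon.$$

Since $\delta$ is arbitrary, the averaged numerators of $\hat L_n$ and $L_n$ differ by $o_p(\varepsilon)$. Their averaged denominators differ by $o_p(1)$. Thus $\|\hat L_n-L_n\|=o_p(\varepsilon)$. Theorem 2.1, which also gives $E\|(K_n-K)(X)\|^2=o(d)$, now yields (3.3).

*The case $\gamma>0$.* Work on the event of Lemma A.4, which depends only on $X_3,\dots,X_n$. Let $S(u,t)$ be the MAD of $(12M,t,u'X_3,\dots,u'X_n)$. Truncating either added entry of a list in Lemma A.4 at $\pm12M$ changes neither its median nor its MAD. Define

$$N(x)=\max_{\|u\|=1,\ |t|\le12M}\frac{u'x}{S(u,t)}.$$

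This function depends only on $X_3,\dots,X_n$. It is positively homogeneous and $1/c_*$-Lipschitz, and $N(x)\ge\|x\|/(8M)$. We claim that

$$O_n(X_i)=N(X_i)\{1+o_p(1)\},\qquad i=1,2.\tag{A.13}$$

By symmetry, take $i=1$. A direction with $u'X_1\ge12M$ has sample MAD $S(u,u'X_2)$. Any other direction contributes at most $16M/c_*$. So $O_n(X_1)\le N(X_1)+C$.

For the reverse inequality, choose a maximizer $(u,t)$ for $N(X_1)$ independently of $X_2$. Take $M_2$ with $P(\rho>M_2)<\gamma/3$. Let $\Pi$ project onto the orthogonal complement of the $X_i$ with $i\ge3$ and $\rho_i>M_2$. Its rank is at least $d/2$ with probability tending to 1. Put

$$\zeta=(t-u'X_2)\,\Pi X_2/\|\Pi X_2\|^2.$$

Then $(u+\zeta)'X_2=t$. Since $t-u'X_2=O_p(1)$, we have $\|\zeta\|=O_p(d^{-1/2})$ and $\zeta'X_1=O_p(1)$.

Given $(\rho_i,Z_i)_{i\ge3}$, the variables $Z_2'\Pi X_i$, $i\ge3$, are centered normal, with standard deviations at most $M_2\max_{i\ge3}\|Z_i\|=O_p(\sqrt n)$. Consequently,

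$$\max_{i\ge3}|\zeta'X_i|=O_p\big(\sqrt{n\log n}/d\big)=o_p(1).$$

The median and the MAD are Lipschitz in the maximum norm, with constants 1 and 2. Also $u'X_1\ge c_*N(X_1)\to\infty$ in probability. In the direction $u+\zeta$, the sample therefore has median $O_p(1)$ and MAD $S(u,t)+o_p(1)$. This proves (A.13).

Given $X_3,\dots,X_n$, the variable $N(Z)$ has mean at least $c\sqrt d$. Its variance is at most $c_*^{-2}$, by the Gaussian Poincaré inequality. Hence the ratios $\kappa_i=O_n(X_i)/\rho_i$ satisfy $\kappa_2/\kappa_1\to1$ in probability. By exchangeability, for each $\eta>0$ only $o_p(n)$ indices have $|\kappa_i/\kappa_1-1|>\eta$. Therefore $\hat\lambda/\kappa_1\to\rho_0$ in probability. Both $O_n(X_1)/\hat\lambda$ and $O(X_1)/\lambda$ are then $\rho_1/\rho_0+o_p(1)$.

Put $r_i=w_{\hat\lambda}(O_n(X_i))-w_\lambda(O(X_i))$. We have shown that $r_1=o_p(1)$. With probability tending to 1, Lemma A.4 gives $\hat\lambda\le C\sqrt d$ and $O_n(X_i)\ge(\|X_i\|-4M)/(8M)$, so that $\max_ib(X_i)|r_i|\le C$. By exchangeability and bounded convergence, $n^{-1}\sum_ib(X_i)^2r_i^2=o_p(1)$. Now (A.1) gives

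$$\Big\|\hat L_n-\frac{n^{-1}\sum_iX_iw(O(X_i))}{Ew(O(X))}\Big\|=o_p(1).$$

The second term in (3.2) has a sample mean of norm $O_p(n^{-1/2})$. Since $\varepsilon\to\sqrt\gamma>0$, (3.3) follows. □

PROOF OF PROPOSITION 3.1. For part 1, fix $i$. Almost surely some hyperplane contains $\min(d,n-1)>n/2$ of the other observations and misses $X_i$. In the normal direction, the MAD is zero and the projection of $X_i$ differs from the median.

For part 2, take $\lambda=\sqrt d$ and $P(\rho=1)=p=1-P(\rho=\rho_*)$. Here $1-\delta<p<1$, with $\delta$ as in Lemma A.4. Apply that lemma with $M=1$. For $\|x\|\ge8$, it places $O_n(x)$, with probability tending to 1, and also $\bar O_n(x)$, between $c\|x\|$ and $C\|x\|$. These constants do not depend on $\rho_*$.

Apart from exponentially small probabilities, $\|X_i\|/(\rho_i\sqrt d)\in[1/2,2]$. So for large $\rho_*$, the depths $\lambda/(\lambda+O_n)$ and $\lambda/(\lambda+\bar O_n)$ of the two groups lie in two fixed disjoint closed intervals. Choose $W$ equal to 1 on the interval for $\rho=1$ and to 0 on the other. With probability tending to 1, $L_n$ is then the mean of the $\nu\sim\mathrm{Bin}(n,p)$ observations with $\rho_i=1$.

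On an event of probability tending to 1, we likewise have $K_n(X_i)=X_iI\{\rho_i=1\}/p$ up to exponentially small terms. The remainder in (2.4) is thus $\{1-\nu/(np)\}L_n+o_p(n^{-1/2})$. It is not $o_p(n^{-1/2})$, because $\|L_n\|^2\to\gamma/p$ in probability.

Finally, the mean of the first group has the law of $Z/\sqrt\nu$, with $Z$ independent of $\nu$. Hence

$$\sqrt d\,\log(np\|L_n\|^2/d)\xrightarrow{d}N\big(0,\ 2+\gamma(1-p)/p\big).$$

For a spherical normal vector the corresponding limit, after centering, has variance 2. The normal approximation therefore fails on centered balls. □
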